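# When does the refinement of multiple break estimates converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedures for dating several breaks in a correlation or a variance usually end by re-estimating each break between its two neighbours. When this step is repeated it need not come to rest, because there may be no set of dates that it leaves unchanged. For Gaussian data with $\ell$ breaks at distances of order $n$, the probability that no such set exists near the true dates is determined to first order. For the correlation CUSUM it is of order $\min(1,\ell/n^2)$ for every pattern of breaks, so the critical spacing in a sample of size $T$ is $T^{1/3}$. For means and variances, least squares is shown to be the only symmetric weighting of the CUSUM that avoids the problem. For correlations, no weighting avoids it. Under local alternatives, cycles with amplitude of order $T$ occur with probability bounded away from zero.

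## 1. Introduction and Summary

Binary segmentation locates some breaks on segments that still contain other breaks. It is therefore common to add a refinement step, in which every break is estimated again from the data between its neighbours. Inclán and Tiao (1994) repeat this step in their ICSS algorithm for variances until the dates stabilize. Galeano and Wied (2014) use it with the correlation test of Wied, Krämer and Dehling (2012), but repeat it only after a break has been deleted. In their application, one pass turns the dates $(664,988)$ into $(664,2734)$. The reported first date was thus computed from an interval ending at 988, which is no longer a break. This raises the question whether further passes must lead to dates that confirm each other.

The existing theory covers two situations. The first is a single pass. Bai (1997) derives the limit law of least squares re-estimates. Cai and Zhou (2026) treat one pass of the unweighted CUSUM, with nonstationary errors and a growing number of breaks. The second is that all updates improve one common objective, such as a likelihood. Updating one date at a time then obviously terminates (see arXiv:2612.07424 for a recent instance). The CUSUM steps above have no such objective. Occasional non-convergence of ICSS is known among its users, but we are not aware of a result on its cause or its probability.

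We show that the cause is a conflict between two adjacent breaks. Each has two almost equally good dates. One break follows the moves of the other, while the other moves in the opposite direction. We compute the probability of such a conflict and determine for which statistics and break patterns it arises. For correlations, the iteration fails with probability tending to one if the spacing is of smaller order than $T^{1/3}$, although all iterates have only polylogarithmic errors.

Two borrowed ideas guide the analysis. The description of a break estimate as the maximizer of a two-sided random walk goes back to Hinkley (1970). The comparison of mixed second derivatives, to see whether several optimizers share an objective, comes from the theory of potential games (Monderer and Shapley, 1996).

Section 2 describes the iteration and Section 3 states the results. Section 4 gives numerical illustrations and Section 5 concludes. The proofs are collected in the Appendix.

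## 2. The iterated refinement of change points

Let $Z_1,\dots,Z_T$ be independent, with breaks $0=k_0<k_1<\dots<k_\ell<k_{\ell+1}=T$ and parameter $\theta_i$ in regime $i$, that is, for $k_i<t\le k_{i+1}$. We write $\hat\theta_{a,b}$ for the estimate from observations $a+1,\dots,b$ and consider three models.

- **(M)** $Z_t\sim N(\theta,1)$, and $\hat\theta$ is the sample mean.
- **(V)** $Z_t\sim N(0,\theta)$, and $\hat\theta$ is the mean of the squares.
- **(C)** $Z_t=(X_t,Y_t)$ is bivariate normal with constant means and variances and correlation $\theta\in(-1,1)$, and $\hat\theta$ is the empirical correlation (zero if undefined).

Put $d_i=\theta_i-\theta_{i-1}$, $h_i=(k_{i+1}-k_i)/n$ and $s_i=h_{i-1}/(h_{i-1}+h_i)$. All these quantities may depend on the scale $n\to\infty$.

**Assumption 1.** *The $\theta_i$ lie in a fixed compact subset of the parameter space. The $|d_i|$ and $h_i$ lie in a fixed compact subset of $(0,\infty)$. The number $\ell\ge2$ grows at most polynomially in $n$.*

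A break with neighbours $a$ and $b$ is re-estimated by the smallest maximizer over $a<j<b$ of
$$G(a,j,b)=\frac{s}{q(s)}\,\bigl|\hat\theta_{a,j}-\hat\theta_{a,b}\bigr|,\qquad s=\frac{j-a}{b-a}.$$
For $q\equiv1$ this is the rule of Galeano and Wied in (C) and the ICSS rule in (V).

**Assumption 2.** *The weight $q$ is twice continuously differentiable on $(0,1)$, with $q(s)=q(1-s)\ge c\sqrt{s(1-s)}$ for some $c>0$, and*
$$\lambda(s):=(1-s)\Bigl(1-\frac{sq'(s)}{q(s)}\Bigr)\in(0,1).$$

The last condition says that $s/q(s)$ has a positive and $(1-s)/q(s)$ a negative derivative, so that a single break is located correctly in the absence of noise. The weights $\{s(1-s)\}^\gamma$ with $0\le\gamma\le1/2$ are included. In (M) and (V), $\gamma=1/2$ gives least squares.

A *pass* re-estimates all dates $j_1<\dots<j_\ell$, with $j_0=0$ and $j_{\ell+1}=T$. It is *simultaneous* if it uses only the old dates, and *sequential* if it runs from left to right and uses each new date at once. Both versions have the same fixed points, which we call *self-consistent* vectors.

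We study the favourable case that the first stage has found every break. The iteration thus starts in
$$\mathcal N=\{(j_1,\dots,j_\ell): |j_i-k_i|\le\varepsilon n\text{ for all }i\},$$
where $\varepsilon>0$ is fixed and sufficiently small. By Lemma 1 in the Appendix, outside an event of probability smaller than every power of $1/n$, all iterates after the first pass lie within $\lceil\log^5n\rceil$ of the true dates. The criterion also stays bounded away from zero, so the significance checks of the two algorithms delete nothing. If $\mathcal N$ contains no self-consistent vector, the iteration therefore runs forever.

## 3. Asymptotic results

Let $p_n$ be the probability that $\mathcal N$ contains no self-consistent vector. Appendix A.1 defines a constant $\Lambda_i\in[0,\infty)$ for each pair of adjacent breaks $i,i+1$. It depends continuously on the parameters and the relative lengths of regimes $i-1,i,i+1$.

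**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\ell=O(n^2)$, then*
$$p_n=1-\exp\Bigl(-\frac1{n^2}\sum_{i=1}^{\ell-1}\Lambda_i\Bigr)+o\Bigl(\frac{\ell}{n^2}\Bigr).$$
*Moreover, outside an event of probability $o(\ell/n^2)$, the following holds for every start in $\mathcal N$. If $\mathcal N$ contains a self-consistent vector, four sequential passes reach one. Otherwise the sequential passes end up alternating between two vectors.*

*(b) If $\ell/n^2\to\infty$ and the average of the $\Lambda_i$ is bounded away from zero, then $p_n\to1$.*

For a fixed pattern of breaks we may take $n=T$ and obtain $T^2p_n\to\sum_i\Lambda_i$. It remains to decide when the constants are positive, and it suffices to consider $\Lambda=\Lambda_1$. Put $\lambda_i=\lambda(s_i)$, $\mu_i=-s_i(1-s_i)\lambda'(s_i)$ and
$$F=\operatorname{sign}(d_1d_2)\,\bigl\{\mu_1d_1+\lambda_1\lambda_2d_2\bigr\}\bigl\{(1-\lambda_1)(1-\lambda_2)d_1+\mu_2d_2\bigr\}.$$
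Let $\bar\theta_i=s_i\theta_{i-1}+(1-s_i)\theta_i$ be the average parameter over the two regimes next to break $i$, and write $x^-=\max(-x,0)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) In (M) and (V), $\Lambda=\kappa_1\kappa_2F^-/h_1^2$, with the constants $\kappa_i\in(0,\infty)$ of Appendix A.1.*

*(b) In (M) and (V) with $q\equiv1$, we have $\Lambda>0$ if and only if $d_1d_2<0$ and $\bar\theta_1\ne\bar\theta_2$. If all $d_i$ have the same sign, $p_n$ is smaller than every power of $1/n$.*

*(c) In (M) and (V), $\Lambda$ vanishes for all break patterns if and only if $q(s)$ is proportional to $\sqrt{s(1-s)}$.*

*(d) In (C), $\Lambda>0$ for every weight and every break pattern.*

By continuity and compactness, the $\Lambda_i$ in (C) are bounded away from zero and infinity. Since $T\asymp\ell n$, this gives
$$p_n\asymp\min(1,T/n^3),\qquad\text{and}\qquad p_n\to1\ \text{ if }n=o(T^{1/3}).$$

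Correlations differ from means for the following reason. For a mean, a tie between two dates determines the sum of the observations between them, and with it the effect of a switch on the neighbouring break. For a correlation, a tie fixes only one combination of five sample moments. The others can reverse the effect.

ICSS stops when no date moves by more than two observations. A fixed tolerance $r$ does not remove the cycles. Restricting the integral (4) to blocks longer than $r$ gives, with the same proof, the rate of conflicts in which both dates jump by more than $r$. The proof of Theorem 2 shows that this rate is positive whenever $\Lambda$ is.

Finally, we consider the local alternatives of Galeano and Wied (2014, Theorem 3). The next result includes their first stage and their significance checks.

**Theorem 3.** *In (C) with $q\equiv1$, let the correlation at time $t$ be $\rho+T^{-1/2}\gamma(t/T)$, where $|\rho|<1$ and $\gamma$ is a step function, possibly zero. Run the procedure of Galeano and Wied with any positive critical values not depending on $T$, and iterate its refinement step in either version. There is $\delta>0$ such that, for all large $T$, the following has probability at least $\delta$: the first stage returns two breaks, neither is ever deleted, and every pass moves a date by at least $\delta T$.*

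## 4. Numerical illustrations

A conflict can be checked by hand. Take $q\equiv1$ and the five observations $7,4,0,6,13$ in (M), or the same numbers as squares in (V).

| Segment | Partial sums of the centred data | Estimated date |
|---|---|---|
| $(0,3]$ | $10/3,\ 11/3$ | $j_1=2$ |
| $(2,5]$ | $-19/3,\ -20/3$ | $j_2=4$ |
| $(0,4]$ | $11/4,\ 10/4,\ -7/4$ | $j_1=1$ |
| $(1,5]$ | $-7/4,\ -30/4,\ -29/4$ | $j_2=3$ |

Each row leads to the next, and the last leads back to the first. The remaining value $j_2=2$ forces $j_1=1$ and hence $j_2=3$. So no pair of dates is self-consistent.

The following calculation is a heuristic approximation and is not used elsewhere. The constant $\kappa_i$ is the rate at which the expected maximizer of the walk $R_i$ of Appendix A.1 responds to an added linear drift. Replacing the walk by a Brownian motion gives, for small jumps in (M),
$$\kappa_i\approx|d_i|^{-3}\{\lambda_i^{-3}+(1-\lambda_i)^{-3}\}.$$
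For $q\equiv1$, levels $0.25,0.5,0$ and breaks at $T/4$ and $3T/4$, we have $F=-1/324$. This suggests $p_n\approx5800/T^2$, or about $0.6\%$ at $T=1000$.

## 5. Conclusions

Repeated CUSUM refinement can fail to converge when the model is correct and every break is significant and accurately located. No starting value near the truth and no order of updating can prevent this, since there is no fixed point to be found. The failure is rare for a few strong breaks and typical for many. If stable dates are wanted, they should be updated one at a time with a common objective, such as a likelihood. For correlations, reweighting the CUSUM is not enough.

Our proofs are limited to independent Gaussian observations, and Theorem 3 does not quantify its probability. Serially dependent data would need a substitute for the density bounds of Lemma 2.

## A. Appendix

### A.1. The constant $\Lambda$

In (C) we may assume zero means and unit variances. In the three models, respectively, let
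$$W_t=(1,Z_t),\qquad(1,Z_t^2),\qquad(1,X_t,Y_t,X_t^2,Y_t^2,X_tY_t).$$
The first coordinate of a vector $x$ is written $x_0$. Then $\hat\theta_{a,b}=\phi(\sum_{a<t\le b}W_t)$, where $\phi$ is homogeneous of degree zero. The mean $e(\theta)=E_\theta W_t$ is affine in $\theta$. For $h>0$, $\phi$ is smooth near $he(\theta)$, with
$$\phi(he(\theta))=\theta,\qquad\nabla\phi(he(\theta))\cdot D=I_\theta(D)/h.$$
Here $I_\theta$ is the linear form with $I_\theta(W_t)=Z_t-\theta$, $Z_t^2-\theta$ or $X_tY_t-\theta(X_t^2+Y_t^2)/2$.

With $x=n^{-1}\sum_{a<t\le j}W_t$ and $y=n^{-1}\sum_{j<t\le b}W_t$, we have $G=|\Gamma(x,y)|$, where
$$\Gamma(x,y)=\frac{s}{q(s)}\{\phi(x+y)-\phi(x)\},\qquad s=\frac{x_0}{x_0+y_0}.$$
Moving $j$ transfers a vector $D$ from $y$ to $x$. Differentiation gives
$$(\nabla_x-\nabla_y)\Gamma\cdot D=\frac{s\,H(x,y;D)}{x_0\,q(s)},\qquad H=\frac{\lambda(s)}{1-s}\{\phi(x+y)-\phi(x)\}D_0-x_0\nabla\phi(x)\cdot D.\tag{1}$$

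Let $\sigma_i=\operatorname{sign}d_i$, $\Gamma_i=\sigma_ih_{i-1}q(s_i)\Gamma/s_i$ and $g_i(x,y)=(\nabla_x-\nabla_y)\Gamma_i$. The population value of $(x,y)$ at break $i$ is $P_i=(h_{i-1}e(\theta_{i-1}),h_ie(\theta_i))$. Near $P_i$, $\Gamma_i$ is a positive multiple of $G$. We write $g_i$ for $g_i(P_i)$, so that
$$g_i\cdot D=\sigma_i\{\lambda_id_iD_0-I_{\theta_{i-1}}(D)\}.\tag{2}$$

Define $V_i(0)=0$, $V_i(u)-V_i(u-1)=W_{k_i+u}$ and $R_i(u)=g_i\cdot V_i(u)$. Going away from the origin, the walk $R_i$ has drift $-\lambda_i|d_i|$ on the left and $-(1-\lambda_i)|d_i|$ on the right. For $u<u'$ we call $D=V_i(u')-V_i(u)$ a *block*. Its length is $D_0=u'-u$, and it is *tied* if $g_i\cdot D=0$.

Zero is a regular value of $g_i\cdot D$ as a function of the observations. Indeed, this function is linear in (M). In (V) and (C) its only critical point is the origin, where it does not vanish. Hence the limit
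$$Q_{u,u'}=\lim_{\epsilon\to0}(2\epsilon)^{-1}P(\,\cdot\,;|g_i\cdot D|\le\epsilon)$$
exists. On the hypersurface $g_i\cdot D=0$, its density is the Gaussian density divided by the length of the gradient. Observations outside the block keep their law. Extending the two regimes to infinity, put
$$\nu_i(\cdot)=\sum_{u<u'}Q_{u,u'}\bigl(D\in\cdot\,,\ R_i(u)=\max R_i\bigr),\qquad\kappa_i=\int D_0^2\,\nu_i(dD).\tag{3}$$

Let $\alpha(D,D')$ be the derivative of $g_1(x,y)\cdot D$ at $P_1$ in the direction $(0,D')$. Let $\beta(D,D')$ be the derivative of $g_2(x,y)\cdot D'$ at $P_2$ in the direction $(-D,0)$. These bilinear forms measure how a move of one break changes the preference of the other. Finally,
$$\Lambda=\iint\{\alpha(D,D')\beta(D,D')\}^-\,\nu_1(dD)\,\nu_2(dD').\tag{4}$$
The other $\Lambda_i$ are obtained by shifting indices. Finiteness follows from (6) below.

### A.2. Proof of theorems

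Constants are uniform under Assumption 1. Let $L=\lceil\log^5n\rceil$, and let $\mathcal G$ be the event that
$$\Bigl|\sum_{a<t\le b}(W_t-EW_t)\Bigr|\le\sqrt{b-a}\,\log^2n\quad\text{for all }a<b.$$
The $W_t$ have exponential moments. By Bernstein's inequality, $P(\mathcal G^c)\le CT^2e^{-c\log^2n}$, which is smaller than every power of $1/n$. We neglect this event in the estimates below.

**Lemma 1.** *For small $\varepsilon$ and large $n$, the following holds on $\mathcal G$. If $|a-k_{i-1}|\le\varepsilon n$ and $|b-k_{i+1}|\le\varepsilon n$, then every maximizer of $G(a,\cdot,b)$ is within $L$ of $k_i$, and the maximum is bounded away from zero.*

*Proof.* Let $\varepsilon\le\varepsilon_1$, $j=k_i+u$ and $|u|\le\varepsilon_1n$. By the mean value theorem, moving from $k_i$ to $j$ changes $n\Gamma_i$ by $g\cdot V_i(u)$ for some $g$ with $|g-g_i|\le C\varepsilon_1$. The change is therefore at most
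$$-c|u|+C\varepsilon_1|u|+C\sqrt{|u|}\log^2n.$$
For a small fixed $\varepsilon_1$, this is negative when $|u|>L$.

Next, $G\le C\min(s,1-s)^{1/2}+o(1)$ uniformly. For $s\le1/2$ this follows from the lower bound on $q$ and from $|\hat\theta_{a,j}|\le C+(j-a)^{-1/2}\log^2n$. For $s\ge1/2$, use $|\phi(x+y)-\phi(x)|\le C|y|$ instead.

On compact subsets of $0<s<1$, $G$ is within $O(\varepsilon)+o(1)$ of
$$|d_i|\min\{s(1-s_i),\,s_i(1-s)\}/q(s).$$
This function increases strictly up to $s_i$ and decreases strictly afterwards. For small $\varepsilon$, no $j$ with $|u|>\varepsilon_1n$ can thus be a maximizer. ∎

**Lemma 2.** *There are $\delta,\eta,c,C>0$ with the following property. Let $|g-g_i|\le\delta$, let $D$ be a block with $-m\le u<u'\le m$, and put $N_{i,m}=\sum_{-m<t-k_i\le m}|W_t|$. Then $g\cdot D$ has a density bounded by $C$ on $[-\delta,\delta]$, and for all $\epsilon>0$,*
$$\begin{aligned}E\bigl[e^{\eta N_{i,m}};\,|g\cdot D|\le\epsilon\bigr]&\le C\epsilon\,e^{cm},\\E\bigl[e^{\eta N_{i,m}};\,|g\cdot D|\le\epsilon,\ R_i(m)\vee R_i(-m)\ge-1\bigr]&\le C\epsilon\,e^{-2cm}.\end{aligned}\tag{5}$$

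*Proof.* We claim that, uniformly over compact families of nondegenerate Gaussian laws, $g\cdot W_t$ has a density bounded near zero and $g\cdot(W_t+W_{t+1})$ has a bounded density.

- In (M), both variables are normal.
- In (V), $g\cdot W_t=c_0+c_1Z_t^2$ with $c_0,c_1$ bounded away from zero. The density is singular only at $c_0$. For two observations, the preimage of an interval is an annulus whose area is at most proportional to the length of the interval.
- In (C), the quadratic part is nondegenerate and indefinite. An affine substitution gives $g\cdot W_t=c_0+\zeta_1\zeta_2$, with $(\zeta_1,\zeta_2)$ Gaussian and $c_0$ close to $\lambda_i|d_i|$. The density is square integrable, and its only singularity is a logarithmic one at $c_0$. The convolution of two such densities is bounded.

Single out one observation of the block if $D_0=1$, and two otherwise. Conditioning on the rest gives the density bound.

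For (5), choose small $\eta_0,c>0$ such that every outward step $\xi$ of $R_i$ has $Ee^{\eta_0\xi}\le e^{-3c}$. Bound the indicator of $R_i(\pm m)\ge-1$ by $e^{\eta_0(R_i(\pm m)+1)}$. Choose $\eta$ so small that the factor $e^{\eta|W_t|}$ multiplies each of the $2m$ one-observation expectations by at most $e^{c/2}$.

For the observations singled out, the exponential factors times the density are bounded by a multiple of a wider Gaussian density. By the claim, they contribute $C\epsilon$. The other observations contribute $Ce^{cm}$ in the first line of (5) and $Ce^{-2cm}$ in the second. ∎

Letting $\epsilon\to0$ in (5) yields
$$\int e^{\eta|D|}\,\mathbf 1\{R_i(u)\ge0\}\,dQ_{u,u'}\le Ce^{-2c\max(|u|,|u'|)}.\tag{6}$$
Hence $\nu_i$ has finite moments of all orders.

*Proof of Theorem 1*

By Lemma 1, we may restrict each date to its *window*, $j_i=k_i+u$ with $|u|\le L$. We call $n\Gamma_i$ the *payoff* of break $i$. Its maximizer, for given positions of the neighbours, is a *response*.

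**Step 1: reduction to pairs.** Let $\tilde g_i$ be the value of $g_i(x,y)$ at $(a,j,b)=(k_{i-1},k_i,k_{i+1})$ after replacing $W_t$ by $EW_t$ in all windows. It depends only on data outside the windows, and $\tilde g_i-g_i=o(1)$ on $\mathcal G$. By the mean value theorem, on $\mathcal G$, the payoff difference across a block $D$ is
$$\tilde g_i\cdot D+O(L^2/n),$$
wherever the neighbours are in their windows.

Call break $i$ *loose* if some block in its window has $|\tilde g_i\cdot D|\le C_1L^2/n$, with $C_1$ large. A break that is not loose has the constant response
$$u_i^*=\operatorname*{argmax}_{|u|\le L}\ \tilde g_i\cdot V_i(u).$$
The two endpoints of the sample count as not loose, with $u_0^*=u_{\ell+1}^*=0$.

Given the data outside the windows, the windows are independent. By Lemma 2, each break is loose with conditional probability $O(L^4/n)$. Three different responses require two disjoint blocks with $|\tilde g_i\cdot D|\le C_1L^2/n$, which has conditional probability $O(L^7/n^2)$. Each of the following events therefore has probability $O(L^{12}/n^3)=o(n^{-2})$:

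- three specified breaks are loose;
- two specified breaks are loose, and one of them has more than two responses.

Let $\mathcal C_i$ be the event that breaks $i$ and $i+1$ have no mutually consistent positions in their windows when the outer neighbours are held at $u^*_{i-1}$ and $u^*_{i+2}$. If either response is constant, consistent positions exist. So $\mathcal C_i$ forces both breaks to be loose. We show in Steps 2 and 3 that
$$n^2P(\mathcal C_i)=\Lambda_i+o(1)\quad\text{uniformly in }i.\tag{7}$$
It suffices to prove that $n^2P(\mathcal C_i)$ tends to the limiting value of $\Lambda$ along every convergent sequence of parameters. By compactness, this gives both the continuity of $\Lambda$ and the uniformity. We label the two breaks 1 and 2 and write $\mathcal C$ for the event.

**Step 2: truncation.** The outer positions are independent of the data in windows 1 and 2. For $m\le L$, let $z$ denote the observations with $-m<t-k_i\le m$, $i=1,2$, and put $N_m=N_{1,m}+N_{2,m}$.

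Let $\hat g_i$ be the value of $g_i(x,y)$ with the outer neighbours at their given positions, both breaks at their true dates, and $W_t$ replaced by $EW_t$ for the observations in $z$. Then $\hat g_i$ is independent of $z$. We condition on all data except $z$. We may assume that the point at which $\hat g_i$ is evaluated is within $n^{-1/3}$ of $P_i$, since this is implied by $\mathcal G$. For positions in $[-m,m]$, the payoff difference across a block is, on $\mathcal G$,
$$\hat g_i\cdot D+O(N_m^2/n).$$
If the preferences of both breaks depend on each other's position in $[-m,m]$, there are consequently blocks $D$ and $D'$ with
$$|\hat g_1\cdot D|\le CN_m^2/n,\qquad|\hat g_2\cdot D'|\le CN_m^2/n.\tag{8}$$

Let $\mathcal C^M$ be defined like $\mathcal C$, but with positions restricted to $[-M,M]$ for a fixed $M$. Let $m$ be the largest modulus of a response of either break in the problem with windows of size $L$. If $m\le M$, the two problems have the same fixed points. So on $\mathcal C\triangle\mathcal C^M$ we have $m>M$, and (8) holds for this $m$.

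Moreover, the response of modulus $m$ has a payoff at least that of position 0. On $\mathcal G$, the payoff difference between $u$ and 0 is $R_i(u)+o(1)$. Hence $R_i(m)\vee R_i(-m)\ge-1$ for one of the two breaks.

Now sum over the values of $m$, the $O(m^4)$ pairs of blocks and the ranges $r\le N_m<r+1$. Apply the second line of (5) to the break just identified and the first line to the other. This gives
$$n^2P(\mathcal C\triangle\mathcal C^M)\le C\sum_{m>M}m^4e^{-cm}\sum_{r\ge0}(r+1)^4e^{-\eta r}+o(1).\tag{9}$$

**Step 3: the limit for fixed $M$.** Take $m=M$. By (8) and the first line of (5), the contribution of $N_M>r_0$ to $n^2P(\mathcal C^M)$ is arbitrarily small for large $r_0$. So assume $N_M\le r_0$. Up to an event of probability $O(n^{-3})$, each break then has exactly two responses on $\mathcal C^M$. Denote them by $u<u'$ and $v<v'$, with blocks $D$ and $D'$. We compute the contribution of one such quadruple.

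Put $y_1=n\hat g_1\cdot D$ and $y_2=n\hat g_2\cdot D'$, which are bounded by (8). When break 2 is at $w$, a second order Taylor expansion shows that $n$ times the payoff advantage of $u'$ over $u$ is
$$y_1+f_1(w,z)+o(1).$$
Here $f_1$ is a polynomial in $z$ that does not depend on $n$, and $f_1(v',z)-f_1(v,z)=\alpha(D,D')$. Likewise, when break 1 is at $w$, $n$ times the advantage of $v'$ over $v$ is $y_2+f_2(w,z)+o(1)$, with $f_2(u',z)-f_2(u,z)=\beta(D,D')$.

There is no fixed point exactly when both advantages change sign and do so in opposite directions. In the limit, this requires $\alpha\beta<0$ and confines $(y_1,y_2)$ to a rectangle with sides $|\alpha|$ and $|\beta|$. In addition, $u,u'$ must maximize $R_1$ and $v,v'$ must maximize $R_2$ on $[-M,M]$.

Zero is a regular value, $\hat g_i\to g_i$, and the two windows are independent. By the coarea formula, $n^2$ times the conditional law of $(y_1,y_2,z)$ converges vaguely to
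$$dy_1\,dy_2\,(Q_{u,u'}\otimes Q_{v,v'})(dz).$$
This holds along every admissible sequence of conditioning values, and hence uniformly in them.

For almost every $r_0$, the limiting set has a null boundary. A tie with a third position is null by the density bound of Lemma 2, applied to two disjoint blocks. Where $\alpha\beta=0$, the rectangle has area zero. Summing over quadruples and letting $r_0\to\infty$, we obtain
$$n^2P(\mathcal C^M)\to\iint(\alpha\beta)^-\,d\nu_1^M\,d\nu_2^M,$$
where $\nu_i^M$ is defined as in (3), with positions and maximum restricted to $[-M,M]$. By (6) and dominated convergence, the integral tends to $\Lambda$ as $M\to\infty$. Together with (9), this proves (7).

**Step 4: all breaks together.** By Step 1, outside an event of probability $o(\ell/n^2)$, no three consecutive breaks are loose, and adjacent loose breaks have at most two responses each. The breaks that are not loose then separate the problem into single breaks and pairs. A self-consistent vector exists if and only if no $\mathcal C_i$ occurs.

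The event $\mathcal C_i$ depends only on regimes $i-2,\dots,i+2$. It is therefore independent of the family of all $\mathcal C_j$ with $|i-j|\ge5$. In this situation, Theorem 1 of Arratia, Goldstein and Gordon (1989) gives
$$\Bigl|P\Bigl(\bigcap_i\mathcal C_i^c\Bigr)-e^{-\sum_iP(\mathcal C_i)}\Bigr|\le\sum_{|i-j|\le4}P(\mathcal C_i)P(\mathcal C_j)+\sum_{0<|i-j|\le4}P(\mathcal C_i\cap\mathcal C_j).$$
Two different conflicts involve at least three loose breaks. The right side is thus $o(\ell/n^2)$, and (7) gives the formula in (a).

After one sequential pass, all dates are in their windows. After two, each date is one of its responses, and the breaks that are not loose have their final positions. Isolated loose breaks settle in the third pass. For a loose pair, every further pass acts on the right date by a fixed map of a set with at most two points. If this map is constant or the identity, the pair is self-consistent after the fourth pass. Otherwise it is the transposition, $\mathcal C_i$ occurs, and the period is two. This completes (a).

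For (b), let $\mathcal C_i'$ be the event that $\mathcal C_i$ occurs and breaks $i-1$ and $i+2$ are not loose. On $\mathcal G$, it excludes self-consistent vectors in $\mathcal N$. By Step 1 and (7), its probability is $(\Lambda_i+o(1))/n^2$. These events are independent within each residue class of $i$ modulo 5, and the largest of the five sums of probabilities tends to infinity. Hence $p_n\to1$. ∎

*Proof of Theorem 2*

We first note that $\nu_i$ charges every neighbourhood of every tied block that can be formed from some values of the observations. Let the block have length $J$ and take $(u,u')=(0,J)$. The measure $Q_{0,J}$ is exchangeable in these $J$ observations and has a positive density on the hypersurface. Some cyclic shift of the observations makes all partial sums $R_i(1),\dots,R_i(J)$ nonpositive, and it leaves $D$ unchanged. Independently, the rest of the walk stays negative with positive probability. Tied blocks of every length exist by (2), so in particular $\kappa_i>0$.

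On tied blocks $H$ vanishes. To compute $\alpha$ and $\beta$, we therefore only have to differentiate $\sigma_iH$ in (1).

(a) Here $D=(D_0,D_1)$ and $\phi(x)=x_1/x_0$, so that
$$H=\{(1-\lambda(s))\phi(x)+\lambda(s)\phi(y)\}D_0-D_1.$$
Tied blocks satisfy $D_1=D_0(\theta_0+\lambda_1d_1)$ and $D_1'=D_0'(\theta_1+\lambda_2d_2)$.

At $P_1$, in the direction $(0,D')$, the derivatives of $\phi(y)$ and $s$ are $\lambda_2d_2D_0'/h_1$ and $-s_1(1-s_1)D_0'/h_1$. At $P_2$, in the direction $(-D,0)$, the derivatives of $\phi(x)$ and $s$ are $(1-\lambda_1)d_1D_0/h_1$ and $-s_2(1-s_2)D_0/h_1$. Thus
$$\alpha=\frac{\sigma_1D_0D_0'}{h_1}\{\mu_1d_1+\lambda_1\lambda_2d_2\},\qquad\beta=\frac{\sigma_2D_0D_0'}{h_1}\{(1-\lambda_1)(1-\lambda_2)d_1+\mu_2d_2\}.$$
Inserting these in (4) gives the claim.

(b) For $q\equiv1$ we have $\lambda_i=1-s_i$ and $\mu_i=s_i(1-s_i)$. Since $s_1d_1+(1-s_2)d_2=\bar\theta_2-\bar\theta_1$,
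$$F=\operatorname{sign}(d_1d_2)\,(1-s_1)s_2\,(\bar\theta_2-\bar\theta_1)^2.$$
This proves the first statement.

For the second, let $S_j$ be the partial sums of $Z_t$ or $Z_t^2$, and put
$$\Phi=\sum_{i=0}^\ell(j_iS_{j_{i+1}}-j_{i+1}S_{j_i}).$$
As a function of $j_i$, $\Phi$ equals $(j_{i+1}-j_{i-1})^2\,\Gamma$ plus a constant. If all $\sigma_i$ equal $\sigma$, take the lexicographically smallest maximizer of $\sigma\Phi$ over the windows. By Lemma 1, it is self-consistent on $\mathcal G$.

(c) Suppose that $\mu_1\ne0$ for some $s_1$. With $d_2=rd_1$,
$$F=d_1^2\operatorname{sign}(r)\,(\mu_1+\lambda_1\lambda_2r)\{(1-\lambda_1)(1-\lambda_2)+\mu_2r\}.$$
This is negative for small $r$ whose sign is opposite to that of $\mu_1$. So if $\Lambda$ always vanishes, $\lambda$ is constant. By symmetry $\lambda\equiv1/2$, which integrates to $q(s)\propto\sqrt{s(1-s)}$. Conversely, this weight gives $F=|d_1d_2|/16>0$.

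(d) It suffices to find tied blocks with $\alpha\beta<0$. Fix $J\ge3$. Every positive definite matrix of sums of squares and products is attained by $J$ points in the plane that sum to zero.

For break 1, take such points with $\sum X_t^2=\sum Y_t^2=B$ and $\sum X_tY_t=\theta_0B+\lambda_1d_1J$. The block $D$ is tied by (2). At $B=\lambda_1J$ the off-diagonal entry is $\theta_1B$, so the matrix is positive definite for all $B$ near this value. Hence
$$I_{\theta_1}(D)=d_1(\lambda_1J-B)$$
can be given either sign.

Construct a tied block $D'$ for break 2 in the same way. Let $\Delta=(0,0,0,1,1,\theta_1)$. Since $\Delta_0=I_{\theta_1}(\Delta)=0$, the vector $D'+t\Delta$ is an attainable tied block for every $t\ge0$. By (1),
$$\alpha(D,\Delta)=\sigma_1\frac{\lambda_1J}{1-s_1}\,\frac{\theta_1-\bar\theta_1}{h_0+h_1}=\frac{\lambda_1s_1|d_1|J}{h_1}>0.$$

Next, $\nabla\phi(h_1e(\theta_1)+t\Delta)\cdot D=I_{\theta_1}(D)/(h_1+t)$. Differentiating at $t=0$ gives $\nabla^2\phi[\Delta,D]=-I_{\theta_1}(D)/h_1^2$. Since $H(x,y;\Delta)=-x_0\nabla\phi(x)\cdot\Delta$, we get
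$$\beta(D,\Delta)=-\sigma_2I_{\theta_1}(D)/h_1.$$
Choose $B$ so that this is negative. By bilinearity, $\alpha\beta<0$ at $(D,D'+t\Delta)$ for large $t$. ∎

*Proof of Theorem 3*

We first construct a deterministic path. Let $f(0)=0$, and let $f$ have the slopes
$$8-1/K,\quad4,\quad0,\quad6,\quad12+1/K$$
on consecutive intervals of lengths $K,1,K,1,K$. Denote its corners by $u<u'<v<v'$ and its right end by $\omega=3K+2$. On a segment $[a,b]$, the CUSUM statistic of $f$ is $(b-a)^{-1/2}$ times the largest vertical distance between $f$ and its chord. For large $K$ we find:

| Segment | Slope of the chord | Unique maximizer |
|---|---|---|
| $[0,\omega]$ | $(20K+10)/(3K+2)$ | $v'$ |
| $[0,v']$ | $4+1/(2K+2)$ | $u$ |
| $[u,\omega]$ | $6-1/(2K+2)$ | $v$ |
| $[0,v]$ | $4-1/(2K+1)$ | $u'$ |
| $[u',\omega]$ | $6+1/(2K+1)$ | $v'$ |

These five statistics are of order $\sqrt K$. Those on $[0,u]$, $[u,v']$ and $[v',\omega]$ are $O(K^{-1/2})$. Fix $K$ so that the finitely many critical values involved lie strictly between the two groups. The first stage then returns $(u,v')$, and the refinement cycles through the last four rows without deletions.

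Each maximizer is a corner at which the one-sided slopes of $f$ lie strictly on either side of the slope of the chord. There is thus $\delta_1\in(0,1/4)$ such that moving interior endpoints by at most $\delta_1$ changes neither the maximizers nor the test decisions. By compactness, a sufficiently small uniform perturbation of the criteria preserves the decisions and keeps all maximizers within $\delta_1$ of these corners. By induction over the passes, the cycle persists, and every pass moves a date by at least $1/2$. Rescaling $f$ to $f^*(z)=\omega^{-1/2}f(\omega z)$ on $[0,1]$ leaves the statistics unchanged.

Now take $n=T$. On $\mathcal G$, uniformly in $a<j$,
$$(j-a)(\hat\theta_{a,j}-\rho)=\sum_{a<t\le j}I_\rho(W_t)+O(L).$$
For $j-a\le L$ both sides are $O(L)$, and for $j-a>L$ this is Taylor's formula.

The kernel-based normalizing factor $\hat D$ of Galeano and Wied converges in probability to $(1-\rho^2)^{-1}$, uniformly over segments longer than a fixed fraction of $T$. Indeed, it involves $O(\log T)$ sums of lagged products. By Doob's inequality, the largest deviation of each sum from its mean, over all segments, is $O(\sqrt T)$ in $L_2$.

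On such segments, the test criteria therefore agree up to $o_p(1)$ with the CUSUM criteria of the path
$$S_T(z)=T^{-1/2}(1-\rho^2)^{-1}\sum_{t\le zT}I_\rho(W_t).$$
This path converges weakly to a Brownian motion with a Lipschitz drift. The limit lies in any given uniform neighbourhood of $f^*$ with positive probability. The portmanteau theorem completes the proof. ∎
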